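# Residual Networks with Fixed-Size Blocks Need Extra Width, and About a Third More Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network passes a state of fixed dimension through a long sequence of blocks of fixed size. We ask how large this dimension must be for such networks to approximate every continuous map from $[0,1]^n$ to $\mathbb R^m$ uniformly. For $m=n$, the known bounds were $n$ and $2n$. We prove that for $n\ge2$ dimension $n$ is never enough, whatever the size of the blocks, and even if they contain gates, normalization or attention. We also prove that dimension $\max\{m,\lceil 4(n+1)/3\rceil\}$ is always enough. The minimum is therefore exactly $m$ when $m\ge4(n+1)/3$. For $m\ge3(n+1)/2$ we also determine, up to a constant factor, how many neurons a block needs to attain this minimum.

## 1. Introduction

Most deep architectures in current use are built from residual blocks. Each block reads a state vector, called the *stream*, computes a correction with a small network, and adds the correction to the stream. Such a model has two widths: the dimension $w$ of the stream and the number $r$ of hidden neurons in a block.

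If $r$ may grow with the target and the accuracy, then one block with $w=\max\{n,m\}$ is already a universal approximator. If the error is measured in $L^p$, then the same $w$ suffices with $r=1$ and unlimited depth [27]. The remaining question is what happens in the uniform norm when both widths are fixed and only the depth grows. Here the minimum $w$ was known only to lie between $\max\{n,m\}$ and $\min\{n+m,\max\{2n+1,m\}\}$ [27].

In this paper we improve both bounds. For maps from $\mathbb R^n$ to itself with $n\ge2$, we show that a stream of dimension $n$ is not universal for any fixed block size. In the other direction, a stream of dimension about $4n/3$ is universal, provided that it is wide enough to hold the output. This settles the problem for all $m\ge4(n+1)/3$. For smaller $m$, a gap remains.

Both results concern the way a network identifies inputs. Once two inputs have the same state, no later block can separate them. We show that certain identifications cannot be made gradually, so that one block must make all of them. With no spare dimension, that block has to be as complicated as the target. With about $n/3$ spare dimensions, the other blocks can move the data into a standard position, and one fixed block serves every target.

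Section 2 reviews earlier work and Section 3 sets up notation. Section 4 states the theorems and sketches the arguments. The upper bound is proved in Sections 5 and 6, and the lower bounds in Sections 7 and 8. Section 9 gives examples, and Section 10 concludes.

## 2. Related Work

Lin and Jegelka [17] proved $L^1$ universality for residual networks with one neuron per block. Li, Lin and Shen [16] proved $L^p$ universality for flows, and Yun et al. [26] proved it for Transformers with blocks of fixed size. None of these results requires enlarging the state.

The closest work is that of Zhou, Zhou and Yang [27], which extends an upper bound of Aizawa, Kimura and Matsui [1]. They prove the two bounds quoted above, the lower one for every $r$ and the upper one for $r=1$ and ReLU-like activations. These bounds agree only when $m\ge2n+1$.

For networks without skip connections and with monotone activations, Johnson [14] and, for ReLU, Hanin and Sellke [9] showed that width $n$ is insufficient. Johnson's proof approximates the hidden layers by one-to-one maps. Hwang [13] reduced the minimum width for Leaky-ReLU to a problem about projections of embeddings. Kim, Min and Park [15] showed that width $m$ is insufficient when $n<m\le2n$, and Chu and Weinkove [4] obtained lower bounds from immersions of projective spaces. These arguments depend on the layers being limits of one-to-one maps, which residual blocks need not be. Indeed, Theorem 1 shows that skip connections overcome the bound of [15]. With discontinuous activations, Cai [3] attains width $\max\{n,m\}$.

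Several of our techniques have earlier sources. The passage from embeddings to networks follows [13]. Shrinking a ball onto the cone over its multiple points is an engulfing argument in the style of Stallings [22]. The finite model in Section 6 is an elementary relative of the universal singular maps of Rimányi and Szűcs [20], and our explicit block uses the frames of real phase retrieval [2]. The use of prime degrees in Section 7 is a version, stable under approximation, of the link between monodromy and indecomposability studied by Ritt [21].

## 3. Terminology and Notation

All vector norms are Euclidean, and $I=[0,1]^n$. Given a continuous activation $\sigma$, a *block* of stream width $w$ and hidden width $r$ is a map
$$\Phi(z)=z+W_2\,\sigma(W_1z+b_1)+b_2,\qquad W_1\in\mathbb R^{r\times w},\quad W_2\in\mathbb R^{w\times r}.$$
Let $\mathcal R_\sigma(n,m,w,r)$ be the family of maps $T_{\rm out}\circ\Phi_L\circ\dots\circ\Phi_1\circ T_{\rm in}$, where $L$ is arbitrary, the $\Phi_\ell$ are blocks, and $T_{\rm in}:\mathbb R^n\to\mathbb R^w$ and $T_{\rm out}:\mathbb R^w\to\mathbb R^m$ are affine.

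The family is *universal* if it is dense in $C(I,\mathbb R^m)$ in the uniform norm. Any other cube gives the same notion. Let $w_\sigma(n,m)$ be the least $w$ for which the family is universal for some finite $r$. We always have $w_\sigma(n,m)\ge\max\{n,m\}$ [27].

To cover other kinds of blocks, we say that a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$ has *multiplicity at most $\mu$* if the points with at most $\mu$ preimages are dense in $\mathbb R^n$.

An affine map has multiplicity at most $1$. A ReLU block with $w=n$ has at most $(r+1)^n$ affine pieces, each of which is one-to-one or has an image of measure zero. Its multiplicity is therefore at most $(r+1)^n$.

More generally, consider a family of continuous maps $\mathbb R^n\to\mathbb R^n$ that is definable, jointly in the input and the parameters, in an o-minimal structure. The values with infinite fibers form a set of dimension less than $n$, and the finite fibers have uniformly bounded size [24, Chapters 3–4]. So the family has bounded multiplicity. By [25], this covers every fixed-size continuous block built from algebraic operations, maxima, exponentials, logarithms and the error function. Examples include GELU and gated blocks, softmax attention, and layer normalization with a positive stabilizer.

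Finally, a compact subset of Euclidean space is *$s$-thin* if it lies in the image of a smooth map from a second countable $s$-manifold. Such a set has Hausdorff dimension, and hence covering dimension, at most $s$ [12]. We write $\mathcal G$ for the group of time-one maps of compactly supported, smooth, time-dependent vector fields on $\mathbb R^w$.

## 4. Outline of the Main Results

**Theorem 1.** *Let $w\ge m$.*

*(a) Suppose that $3w\ge4(n+1)$, and that $\sigma$ is ReLU or a $C^1$ function that is not a polynomial. Then $\mathcal R_\sigma(n,m,w,r)$ is universal for some $r$ depending only on $n$, $w$ and $\sigma$.*

*(b) If $3(n+1)/2\le w\le2n$ and $\sigma$ is ReLU, then $r=4(2n-w)+6$ suffices.*

**Theorem 2.** *For each $n\ge2$ there are constants $c_n,C_n>0$ such that the following holds for every integer $\mu\ge1$. Some $1$-Lipschitz map $f:I\to\mathbb R^n$ is at uniform distance at least $c_n\mu^{-1/n}$ from every finite composition of maps $\mathbb R^n\to\mathbb R^n$ of multiplicity at most $\mu$. On the other hand, every $1$-Lipschitz map $I\to\mathbb R^n$ is within $C_n\mu^{-1/n}$ of a single such map.*

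Thus, when blocks are measured by multiplicity, unlimited depth improves the worst-case error by at most a constant factor. For ReLU networks with $w=m=n$, the worst-case error is at least $c_n/(r+1)$ at every depth.

**Theorem 3.** *Let $\sigma$ be continuous and let $m\le2n$. If $\mathcal R_\sigma(n,m,w,r)$ is universal, then $w+r\ge n+m/2$.*

Together with the bound $w\ge m$, these theorems give the following.

**Corollary 4.** *Let $\sigma$ be ReLU.*

1. *If $m\ge4(n+1)/3$, then $w_\sigma(n,m)=m$.*
2. *If $n\ge2$, then $n+1\le w_\sigma(n,n)\le\lceil4(n+1)/3\rceil$.*
3. *If $3(n+1)/2\le m\le2n$, then the least hidden width for which stream width $m$ is universal lies between $(2n-m)/2$ and $4(2n-m)+6$.*

For $m\ge2n+1$, hidden width one already suffices [27].

The proof of Theorem 1 has two steps. First, we replace the target by a generic immersion of a ball into $\mathbb R^w$. Its image can be shrunk toward a set of dimension $s=2n-w+1$. If $2s+2\le w$, which is the hypothesis of part (a), then one-neuron blocks can move this set into any position. It is therefore enough to find a locally invertible block that makes the right identifications on this small set (Lemma 8).

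Second, we find one block that does this for all targets. When there are only double points, we write it down explicitly (Lemma 9). When there are also triple points, we obtain it from a finite combinatorial model (Lemmas 10 and 11).

For Theorem 2, we take a target that winds a tube $p$ times around a solid torus, where $p$ is prime. Brouwer degrees record which of the $p$ sheets have been merged. By symmetry, the first block that merges two sheets must merge all of them (Lemma 12). Theorem 3 uses a parity count that a block with few neurons cannot change.

## 5. Factoring an immersion through a single block

In this section and the next, $w>n$, and $X$ is a closed ball about the origin in $\mathbb R^n\subset\mathbb R^w$ that contains $I$. We will use the fact that locally uniform approximation of continuous maps is preserved by composition [14, Lemma 3]. The first lemma is standard.

**Lemma 5.** *Let $\sigma$ be continuous and not a polynomial. Every element of $\mathcal G$ is a locally uniform limit of compositions of blocks of hidden width one. Every smooth embedding $X\to\mathbb R^w$ is the restriction of an element of $\mathcal G$.*

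*Proof.* A time-dependent field can be approximated by one that is piecewise constant in time, so consider the flow of a single field $V$. On a large ball, $V$ is within $\delta$ of a finite sum $\sum V_i$ of one-neuron fields [19, Theorem 3.1]. The composition of the blocks $z\mapsto z+hV_i(z)$ differs from the time-$h$ flow of $V$ by at most $\delta h+o(h)$. After $O(1/h)$ repetitions, Gronwall's inequality bounds the error by $O(\delta)+o(1)$, where the first constant depends only on $V$. Now let $h\to0$, and then $\delta\to0$.

The second claim is the disc theorem [11, Chapter 8, Theorem 3.1]. ∎

**Lemma 6.** *If $Y\subset\mathbb R^w$ is $s$-thin and $2s+2\le w$, then every continuous map $c:Y\to\mathbb R^w$ is a uniform limit of restrictions of elements of $\mathcal G$.*

*Proof.* Start with $H=\mathrm{id}$ and modify it once for each $i=1,\dots,w$. The set $H(Y)$ is $s$-thin and $2s<w-1$, so the directions of its secants have measure zero in the unit sphere. Choose a unit vector $v_i$ that is close to the $i$-th basis vector and is not a secant direction.

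The orthogonal projection $P$ along $v_i$ is one-to-one on $H(Y)$. Hence $c_i(y)-y_i$ is a continuous function of $PH(y)$, and we can approximate this function by a smooth function $\phi$. The shear $z\mapsto z+\phi(Pz)v_i$ is the time-one flow of the field $\phi(Pz)v_i$, so it agrees on $H(Y)$ with an element of $\mathcal G$. Compose $H$ with that element.

After $w$ steps, $H(y)$ is as close as we wish to $y+\sum_i(c_i(y)-y_i)v_i$, and hence to $c(y)$. ∎

Because ReLU blocks are not smooth, we need a robust form of local invertibility.

**Definition 1.** A locally Lipschitz map $\Phi:\mathbb R^w\to\mathbb R^w$ is *regular at $p$* if there is a matrix $M$ such that
$$\langle M\,D\Phi(z)v,v\rangle\ge|v|^2\quad\text{for all }v \tag{1}$$
at almost every $z$ near $p$.

Regularity is an open condition on $p$. For a $C^1$ map, it says that $D\Phi(p)$ is invertible.

Suppose that $\Phi$ is regular on a compact set $C$. By compactness, there are $\eta_0,\Lambda>0$ and matrices $M_p$ of norm at most $\Lambda$ such that (1) holds with $M_p$ almost everywhere on the ball $B(p,2\eta_0)$, for each $p\in C$. Call a locally Lipschitz map $\Phi'$ *admissible* if
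$$\langle M_pD\Phi'(z)v,v\rangle\ge|v|^2/2$$
almost everywhere on $B(p,\eta_0)$, for all $v$ and all $p\in C$. Fine mollifications of $\Phi$ are admissible. So are all maps that are sufficiently close to $\Phi$ in $W^{1,\infty}$ on a large ball.

**Lemma 7.** *Let $\Phi'$ be admissible, let $0<\eta<\eta_0$, and put $\delta=\eta/(2\Lambda)$. Let $a:Q\to C$ and $b:Q\to\mathbb R^w$ be continuous maps with $|\Phi'\circ a-b|<\delta$. Then there is a continuous map $e:Q\to\mathbb R^w$ with $\Phi'\circ e=b$ and $|e-a|<\eta$. If $Q$ is a manifold and $\Phi'$ and $b$ are smooth, then $e$ is smooth.*

*Proof.* Fix $x\in Q$ and let $p=a(x)$. Integration along segments gives
$$\langle M_p(\Phi'(z)-\Phi'(z')),z-z'\rangle\ge|z-z'|^2/2\qquad\text{on }B(p,\eta_0).$$
So $\Phi'$ is one-to-one on this ball, with a Lipschitz inverse.

On the sphere $|z-p|=\eta$, the field $M_p(\Phi'(z)-b(x))$ has inner product with $z-p$ greater than $\eta^2/2-\Lambda\delta\eta=0$. By Brouwer's theorem, it has a zero $e(x)$ inside the sphere. The matrix $M_p$ is invertible by (1), so $\Phi'(e(x))=b(x)$.

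By uniqueness, $e=(\Phi'|_{B(p,\eta_0)})^{-1}\circ b$ near $x$. This gives continuity, and the inverse function theorem gives smoothness. ∎

**Definition 2.** Let $f$ be a continuous map on a compact space $Q$. We say that $\Phi$ *resolves* $f$ if there is a continuous map $a:Q\to\mathbb R^w$ such that $\Phi$ is regular on $a(Q)$ and, whenever $x\ne x'$ and $f(x)=f(x')$,
$$a(x)\ne a(x')\qquad\text{and}\qquad\Phi(a(x))=\Phi(a(x')).$$

This definition involves only the fibers of $f$, and not its values.

For a smooth immersion $f:X\to\mathbb R^w$ that is not one-to-one, let
$$\Sigma=\{(x,x'):x\ne x',\ f(x)=f(x')\}.$$
Let $S$ be the projection of $\Sigma$ to the first factor, and let $X_0=\{\tau x:x\in S,\ 0\le\tau\le1\}$ be the cone over $S$. All three sets are compact, because $f$ is locally one-to-one.

**Lemma 8.** *Suppose that $X_0$ is $s$-thin with $2s+2\le w$, and that $\Phi$ resolves $f|_{X_0}$. Then $f$ is a uniform limit on $X$ of maps $H'\circ\Phi\circ H''$ with $H',H''\in\mathcal G$.*

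*Proof.* Take $a$ from Definition 2 and extend it continuously to $X$. Let $C$ be a compact neighborhood of $a(X_0)$ on which $\Phi$ is regular. Choose $\eta<\eta_0$ so that $|a(x)-a(x')|\ge2\eta$ on $\Sigma$, and let $\delta$ be as in Lemma 7.

We first factor $f$ near $X_0$. On $X_0$ we have $\Phi\circ a=c\circ f$ for a continuous map $c$ on the $s$-thin set $f(X_0)$. By Lemma 6, there is $H\in\mathcal G$ with $|\Phi\circ a-H\circ f|<\delta/2$ on $X_0$. Let $O$ be a neighborhood of $X_0$ in $X$ on which this inequality still holds and $a$ takes values in $C$.

Let $\Phi_k\to\Phi$ be mollifications. For large $k$, Lemma 7 gives a smooth map $e_k:O\to\mathbb R^w$ with
$$\Phi_k\circ e_k=H\circ f,\qquad|e_k-a|<\eta .$$
The map $e_k$ is an immersion because $H\circ f$ is one. If $e_k(x)=e_k(x')$ with $x\ne x'$, then $(x,x')\in\Sigma$ and $|a(x)-a(x')|<2\eta$, which is impossible. So $e_k$ is one-to-one.

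Next we shrink $X$ into $O$. Choose $\rho>0$ such that $O$ contains every point of $X$ at distance at most $\rho$ from $X_0$. Let $\psi:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ near $X_0$, and equal to $1$ at distance at least $\rho$ from $X_0$. The forward flow $\phi_t$ of the field $-\psi(x)x$ preserves $X$. Since $X_0$ is star-shaped,
$$\operatorname{dist}(\tau x,X_0)\le\tau\operatorname{dist}(x,X_0)\qquad(0\le\tau\le1).$$
Hence $\phi_T(X)\subset O$ for some $T>0$.

The push-forward of this field by $f$ extends to a compactly supported smooth field on $\mathbb R^w$. Indeed, near a point of $f(S)$ we can use the zero field, because all preimages of that point lie in $S$. Near any other point of $f(X)$, the image is a single embedded sheet, so a local extension exists. A partition of unity combines these extensions. The time-$T$ map $G\in\mathcal G$ of the resulting field satisfies $G\circ f=f\circ\phi_T$. Therefore
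$$f=(H\circ G)^{-1}\circ\Phi_k\circ(e_k\circ\phi_T).$$

By Lemma 5, the embedding $e_k\circ\phi_T$ extends to an element of $\mathcal G$. The images of these embeddings lie in one compact set, and $H\circ G$ does not depend on $k$. So replacing $\Phi_k$ by $\Phi$ produces an error that tends to zero. ∎

## 6. Constructing one block for all targets

We begin with the case of double points.

**Lemma 9.** *If $s\ge1$ and $3s+2\le w$, there is a ReLU block of hidden width $4s+2$ with the following property. It resolves $f|_{X_0}$ for every immersion $f$ that has at most two points in each fiber and for which $\Sigma$ is $(s-1)$-thin.*

*Proof.* Let $A$ be a $(2s+1)\times(s+1)$ matrix with $A^{\mathsf T}A=\mathrm{Id}$ in which any $s+1$ rows are independent. Orthonormalizing the columns of a Vandermonde matrix gives one. If $A_J$ consists of at most $s$ rows, then the remaining rows span $\mathbb R^{s+1}$, so $\|A_J\|<1$ in operator norm. Choose $\kappa>1$ and $\gamma>0$ with $\kappa\|A_J\|^2\le1-\gamma$ for all such $J$.

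Write points of $\mathbb R^w$ as $(u,y,z)\in\mathbb R^{s+1}\times\mathbb R^{2s+1}\times\mathbb R^{w-3s-2}$. Define $\Phi(u,y,z)=(\Psi(u,y),y,z)$, where
$$\Psi(u,y)=u-\frac1{\kappa-1}A^{\mathsf T}\big[\sigma(\kappa Au-y)-\sigma(-\kappa Au-y)\big].$$
This is a block of hidden width $4s+2$.

For a unit vector $u$, let $p(u)=(u,\operatorname{abs}(Au),0)$, where $\operatorname{abs}$ acts coordinatewise. At $p(u)$ the bracket equals $(\kappa-1)Au$, so
$$\Phi(p(u))=(0,\operatorname{abs}(Au),0)=\Phi(p(-u)).\tag{2}$$

We claim that $\Phi$ is regular at $p(u)$. The set $J$ of zero coordinates of $Au$ has at most $s$ elements. Almost everywhere near $p(u)$,
$$\partial_u\Psi=\mathrm{Id}-\tfrac{\kappa}{\kappa-1}A^{\mathsf T}DA,$$
where $D$ is diagonal and nonnegative, and $D_{jj}=1$ for $j\notin J$. Hence
$$-\partial_u\Psi\ \succeq\ \frac{\mathrm{Id}-\kappa A_J^{\mathsf T}A_J}{\kappa-1}\ \succeq\ \frac{\gamma}{\kappa-1}\,\mathrm{Id}.$$
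Since $\partial_y\Psi$ is bounded, (1) holds with $M=\operatorname{diag}(-\alpha\,\mathrm{Id},\beta\,\mathrm{Id},\mathrm{Id})$, where $\alpha=2(\kappa-1)/\gamma$ and $\beta$ is large.

Now let $f$ be given. Each $x\in S$ has a unique partner $x'$, which depends continuously on $x$ because $\Sigma$ is compact. For a linear map $P:\mathbb R^n\to\mathbb R^s$, the equation $P(x-x')=0$ imposes $s$ independent conditions. Since $\Sigma$ is $(s-1)$-thin, almost every $P$ satisfies $P(x-x')\ne0$ on all of $\Sigma$.

Fix such a $P$. Extend $x\mapsto P(x-x')/|P(x-x')|$ from $S$ to a continuous map $u_0$ from $X_0$ to the closed unit ball of $\mathbb R^s$. Put $u=(u_0,\sqrt{1-|u_0|^2})$. Then $|u|=1$, and $u(x')=-u(x)$ for partners. By (2), the map $a=p\circ u$ satisfies Definition 2. ∎

For triple points, we first show that every pattern of identifications can be mapped into one finite model.

**Lemma 10.** *For each $s$ there is a locally one-to-one simplicial map $\pi:E\to K$ between finite complexes of dimension at most $s$ with the following property. Let $f:Q\to Y$ be a continuous, locally one-to-one surjection of compact metric spaces, with at most three points in each fiber and with $\dim Y\le s$. Then there is a continuous map $\alpha:Q\to E$ such that $\alpha(x)\ne\alpha(x')$ and $\pi\alpha(x)=\pi\alpha(x')$ whenever $x\ne x'$ and $f(x)=f(x')$.*

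*Proof.* A *pattern* is a pair $(J,T)$, where $J\subset\{0,\dots,s\}$ is nonempty and $T\subset\{1,2,3\}^J$ is a set of tuples, any two of which differ in every coordinate. Write $(J',T')<(J,T)$ if $J'\subsetneq J$ and every member of $T$ restricts to a member of $T'$. A *marked pattern* is a triple $(J,T,\tau)$ with $\tau\in T$. Marked patterns are ordered in the same way, with the added condition $\tau'=\tau|_{J'}$.

Let $K$ and $E$ be the complexes whose simplices are the chains of patterns and of marked patterns, and let $\pi$ forget the marks. Chains have at most $s+1$ elements. In a chain, one mark determines all the others: smaller marks are its restrictions, and a larger mark is determined by any one of its coordinates. So $\pi$ is one-to-one on the open star of each vertex.

Given $f$, choose $\delta>0$ such that distinct points of a fiber are more than $5\delta$ apart. Each $y\in Y$ has a neighborhood whose preimage lies in the open $\delta$-balls about the points of $f^{-1}(y)$. Number these balls, and label each point of the preimage by the number of its ball. Points with equal labels are less than $2\delta$ apart. Points with different labels are more than $3\delta$ apart.

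Since $\dim Y\le s$, this cover of $Y$ has a finite open refinement whose members can be colored by $0,\dots,s$ so that members of the same color are disjoint [18]. Each member inherits a labeling of its preimage.

Let $\omega$ be a simplex of the nerve of the refinement, and let $J_\omega$ be its set of colors. Each $x\in f^{-1}(\bigcap\omega)$ has a tuple of labels $\tau_\omega(x)$, which is locally constant in $x$. Let $T_\omega$ be the set of tuples that occur. By the distance bounds, two tuples that agree in one coordinate agree in all. So $(J_\omega,T_\omega)$ is a pattern, and proper faces of $\omega$ give smaller patterns.

A partition of unity maps $Y$ to the nerve. Let $\lambda_\omega(y)$ be the coordinates of the image of $y$ in the barycentric subdivision. These functions are continuous. The $\omega$ with $\lambda_\omega(y)>0$ form a chain, and each of them satisfies $y\in\bigcap\omega$. Thus
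$$\alpha(x)=\sum_\omega\lambda_\omega(f(x))\,\big(J_\omega,T_\omega,\tau_\omega(x)\big)$$
defines a continuous map to $E$. Distinct points of a fiber receive the same weights and patterns, but different marks. ∎

**Lemma 11.** *Let $\sigma$ be as in Theorem 1(a), and let $2s<w$. Then some block resolves the map $\pi$ of Lemma 10.*

*Proof.* Embed $K$ linearly in $\mathbb R^w$. We first thicken $\pi$ to a local diffeomorphism.

Fix a metric $d$ on $E$, and choose $\delta>0$ such that distinct points of a fiber of $\pi$ are more than $3\delta$ apart. By compactness, there is $\rho>0$ such that
$$|\pi(p)-\pi(p')|<2\rho\quad\Longrightarrow\quad d(p,p')<\delta\ \text{ or }\ d(p,p')>3\delta.\tag{3}$$
Take a copy $B_p$ of the ball $B(\pi(p),\rho)$ for each $p\in E$. Glue $B_p$ to $B_{p'}$ along their entire overlap whenever $d(p,p')<\delta$. By (3), this is an equivalence relation, and distinct points over the same point of $\mathbb R^w$ lie in disjoint balls.

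The result is a Hausdorff $w$-manifold $\Omega$ with a local diffeomorphism $q:\Omega\to\mathbb R^w$. Sending $p$ to the center of $B_p$ embeds $E$ in $\Omega$, smoothly on each simplex, and $q|_E=\pi$. We keep only finitely many balls that cover $E$.

Choose a smooth embedding $h:\Omega\to\mathbb R^N$, and consider $G=q+P\circ h$ for linear maps $P:\mathbb R^N\to\mathbb R^w$. If $P$ is small, then $G$ is a local diffeomorphism along $E$. For distinct $p,p'\in E$, the equation $G(p)=G(p')$ imposes $w$ independent conditions on $P$. These pairs form a family of dimension at most $2s<w$, so $G$ is one-to-one on $E$ for almost every $P$. For a small such $P$, the map $G$ embeds a neighborhood of $E$.

Let $\iota=G|_E$, and let $\Phi_0:\mathbb R^w\to\mathbb R^w$ be a smooth map that equals $q\circ G^{-1}$ near $\iota(E)$. Then $\Phi_0$ is regular on $\iota(E)$, and $\Phi_0\circ\iota=\pi$.

On any ball, $\Phi_0$ is a $W^{1,\infty}$ limit of blocks of finite hidden width. For $C^1$ activations this follows from [19, Theorem 4.1]. For ReLU, approximate $\Phi_0-\mathrm{id}$ in $C^1$ by a polynomial map, write each coordinate as a sum of polynomials of linear forms, and interpolate these univariate polynomials piecewise linearly.

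Choose $\eta<\eta_0$ so that $|\iota(p)-\iota(p')|\ge2\eta$ for distinct points of any fiber of $\pi$. Apply Lemma 7 to a block $\Phi$ close enough to $\Phi_0$, with $a=\iota$ and $b=\pi$. We obtain $e:E\to\mathbb R^w$ with $\Phi\circ e=\pi$ and $|e-\iota|<\eta$. The map $e$ separates the points of each fiber. The block $\Phi$ is regular on $e(E)$ because it is admissible. ∎

*Proof of Theorem 1.* In both parts we have $3w\ge4(n+1)$. Pad the target with zeros and extend it to a continuous map $\mathbb R^n\to\mathbb R^w$. We take $T_{\rm in}$ to be the inclusion and $T_{\rm out}$ to be the projection to the first $m$ coordinates.

Since $w>n$, every continuous map $\mathbb R^n\to\mathbb R^w$ is a locally uniform limit of smooth immersions, by the $C^0$-dense form of the Smale–Hirsch theorem [10, 7]. An immersion can be perturbed to have normal crossings [8, Chapter III]. The $k$-tuples of distinct points with a common image then form a manifold of dimension $kn-(k-1)w$, which is empty if this number is negative. It suffices to approximate the restriction $f$ of such an immersion to $X$.

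If $f$ is one-to-one, then Lemma 5 applies. Otherwise $w\le2n$, and we put $s=2n-w+1$. The set $\Sigma$ is $(s-1)$-thin, so $X_0$ and $f(X_0)$ are $s$-thin. The inequality $3w\ge4(n+1)$ gives $2s+2\le w$, and it excludes quadruple points.

For part (a), let $\Phi$ be the block of Lemma 11. Composing its map $e$ with the map $\alpha$ of Lemma 10 shows that $\Phi$ resolves $f|_{X_0}$. For part (b), the inequality $2w\ge3(n+1)$ excludes triple points and gives $3s+2\le w$. We can therefore use the block of Lemma 9, whose hidden width is $4(2n-w)+6$.

In both cases $\Phi$ does not depend on $f$. By Lemmas 8 and 5, $f$ is a uniform limit of networks made of $\Phi$ and blocks of hidden width one. ∎

## 7. Counting sheets when there is no spare dimension

We write $\deg(G,B,z)$ for the Brouwer degree of $G$ on a ball $B$ at a value $z\notin G(\partial B)$. Leray's product formula [6, Theorem 5.1] states that, for $z\notin\Phi(G(\partial B))$,
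$$\deg(\Phi\circ G,B,z)=\sum_U\deg(G,B,U)\deg(\Phi,U,z),$$
where $U$ ranges over the bounded components of $\mathbb R^n\setminus G(\partial B)$. In particular, if the left side is nonzero, then some $q\in\Phi^{-1}(z)$ has $\deg(G,B,q)\ne0$.

**Lemma 12.** *Let $p$ be prime, let $f$ be a continuous map from a cube in $\mathbb R^n$ to $\mathbb R^n$, and let $B\subset\mathbb R^n$ be the closed ball of radius $4\varepsilon$ about $0$. Suppose that a continuous map $h$ from $(\mathbb R/p\mathbb Z)\times B$ to the cube satisfies:*

1. *$f(h(\theta,v))=\gamma(\theta)+v$ for a curve $\gamma$ with $\gamma(\theta+1)=\gamma(\theta)$;*
2. *$h(\theta,v)\ne h(\theta+k,v')$ whenever $k$ is an integer not divisible by $p$.*

*If $\Phi_1,\dots,\Phi_L:\mathbb R^n\to\mathbb R^n$ are continuous and $|\Phi_L\circ\dots\circ\Phi_1-f|<\varepsilon$ on the cube, then some $\Phi_\ell$ has a nonempty open set of values with at least $p$ preimages.*

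*Proof.* Let $G_{\ell,\theta}=\Phi_\ell\circ\dots\circ\Phi_1\circ h(\theta,\cdot)$. Inputs with the same state after $\ell$ steps have the same output. So condition 1 gives, for every integer $k$,
$$G_{\ell,\theta}(v)=G_{\ell,\theta+k}(v')\quad\Longrightarrow\quad|v-v'|<2\varepsilon.\tag{4}$$
For $|v|\le2\varepsilon$ and $k\in\mathbb Z/p\mathbb Z$, we may therefore define
$$d_\ell(k)=\deg\big(G_{\ell,\theta+k},B,G_{\ell,\theta}(v)\big).$$
By homotopy invariance, this number depends on neither $\theta$ nor $v$.

Condition 2 gives $d_0(k)=0$ for $k\ne0$. The map $v\mapsto G_{L,k}(v)-G_{L,0}(0)$ is within $2\varepsilon$ of the identity, so $d_L(k)=1$ for all $k$. Let $\ell\ge1$ be the first index such that $d_\ell(k)\ne0$ for some $k\ne0$.

For this $k$, the point $z_0=G_{\ell,0}(0)$ equals $G_{\ell,k}(v)$ for some $v$, and $|v|<2\varepsilon$ by (4). Computing $\deg(G_{\ell,j},B,z_0)$ from these two descriptions of $z_0$ gives $d_\ell(j)=d_\ell(j-k)$ for all $j$. Since $p$ is prime, $d_\ell$ is a nonzero constant.

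Let $z$ be sufficiently close to $z_0$. Then for every $j$ we have $\deg(G_{\ell,j},B,z)\ne0$, and every solution of $G_{\ell,j}(v)=z$ has $|v|<2\varepsilon$. The product formula gives a point $q_j\in\Phi_\ell^{-1}(z)$ with
$$\deg(G_{\ell-1,j},B,q_j)\ne0.$$
Thus $q_j=G_{\ell-1,j}(v_j)$ for some $v_j$, and necessarily $|v_j|<2\varepsilon$. For $i\ne j$, the choice of $\ell$ gives
$$\deg(G_{\ell-1,i},B,q_j)=d_{\ell-1}(i-j)=0.$$
The degree of the same map at $q_i$ is nonzero, so $q_i\ne q_j$. Hence $z$ has at least $p$ preimages. ∎

*Proof of Theorem 2.* Choose a prime $p$ with $\mu<p\le2\mu$. Let $D$ be the closed unit ball of $\mathbb R^{n-1}$, and give $T=(\mathbb R/p\mathbb Z)\times D$ its flat metric $d$. The map
$$\kappa(\theta,y)=\big((2+y_1)\cos2\pi\theta,\ (2+y_1)\sin2\pi\theta,\ y_2,\dots,y_{n-1}\big)$$
covers a solid torus $p$ times. It is bounded and Lipschitz, with absolute constants. For $|v|\le1$, let $\tilde h(\theta,v)\in T$ be the continuous lift of $\kappa(\theta,0)+v$ with $\tilde h(\theta,0)=(\theta,0)$. Distinct lifts of a ball are disjoint, so $\tilde h$ satisfies condition 2 of Lemma 12.

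We now pack $T$ into a cube. Let $N$ be the least even integer with $N^n\ge p$, so that $N\le4\mu^{1/n}$. Since $N$ is even and $n\ge2$, the unit cells of $[0,N]^n$ can be listed in a cycle in which consecutive cells share a face. In each cell, place a round pipe of radius $1/4$ that joins the centers of the entry and exit faces. The pipe is either straight or follows a quarter circle of radius $1/2$.

These pipes form an embedded, orientable tube. Parametrize it by transporting a normal frame along the core, twisting the frame in one pipe so that it closes up. Up to isometry, only finitely many local configurations occur, independently of $N$. There are at least $p$ pipes, so rescaling the parameter to have period $p$ gives an embedding $\Gamma:T\to[0,N]^n$ with
$$|\Gamma(a)-\Gamma(b)|\ge c\min\{d(a,b),1\},$$
where $c>0$ depends only on $n$.

It follows that $\kappa\circ\Gamma^{-1}$ is $\Lambda$-Lipschitz for some $\Lambda$ depending only on $n$. By Kirszbraun's theorem, it has a $\Lambda$-Lipschitz extension $F$ to $\mathbb R^n$. Put
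$$\varepsilon=\frac1{4N\Lambda},\qquad f(x)=4\varepsilon F(Nx),\qquad h(\theta,v)=\frac1N\,\Gamma\Big(\tilde h\big(\theta,\tfrac v{4\varepsilon}\big)\Big).$$
Then $f$ is $1$-Lipschitz, and the conditions of Lemma 12 hold with $\gamma(\theta)=4\varepsilon\kappa(\theta,0)$. Since $p>\mu$, every composition of maps of multiplicity at most $\mu$ has error at least $\varepsilon\ge\mu^{-1/n}/(16\Lambda)$.

For the second claim, triangulate $I$ by at most $\mu$ simplices of diameter $O_n(\mu^{-1/n})$ and interpolate linearly. If $\mu<n!$, use a constant map instead. Extend the result to $\mathbb R^n$ through the nearest-point projection onto $I$. The exterior of $I$ has an image of measure zero, so the multiplicity is at most $\mu$. ∎

## 8. Trading hidden width against stream width

The last lower bound is an argument of Borsuk–Ulam type. Its target is built from polynomial multiplication, the classical source of nonsingular bilinear maps.

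**Lemma 13.** *Let $k\ge0$ and $m\le2n-2k-1$. Let $Z=S^k\times D^m$, where $D^m$ is the closed unit ball of $\mathbb R^m$. There are a continuous map $f:[-2,2]^n\to\mathbb R^m$, a number $\rho>0$, and continuous maps $x,x':Z\to[-2,2]^n$ such that, at every $(u,b)\in Z$,*
$$x'(u,b)=x(-u,-b),\qquad x\ne x',\qquad|f(x)-f(x')-\rho b|<\rho/2.$$

*Proof.* Regard $(u,y)\in\mathbb R^{k+1}\times\mathbb R^{n-k-1}$ as a pair of polynomials in a variable $t$. Write $[g]$ for the vector of coefficients of $t^k,\dots,t^{n-1}$ in a polynomial $g$. Define
$$F(u,y)=\big(y,\ [u^2/2+t^{k+1}uy]\big)\in\mathbb R^{2n-2k-1},$$
and let $f$ consist of the first $m$ coordinates of $F$.

For a unit vector $u$, the difference $F(x)-F(x')$ vanishes at the pair $\zeta_u=((u,0),(-u,0))$. Its derivative there acts by
$$((0,\dot y),(0,-\dot y))\mapsto(2\dot y,0),\qquad((\dot u,\dot y),(\dot u,\dot y))\mapsto\big(0,2[u(\dot u+t^{k+1}\dot y)]\big).$$
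The polynomial $\dot u+t^{k+1}\dot y$ is an arbitrary polynomial of degree less than $n$. If $t^i$ is the lowest power present in $u$, then the choices $t^{j-i}$ for $j=k,\dots,n-1$ give an invertible triangular system. So the derivative is onto, and the same holds for $f(x)-f(x')$.

Let $R_u$ be the Moore–Penrose right inverse of the latter derivative, and set $(x,x')=\zeta_u+\rho R_ub$. Swapping $x$ and $x'$ is an orthogonal map that negates $f(x)-f(x')$, so it carries $R_ub$ to $R_{-u}(-b)$. This gives the first identity. The other claims hold for small $\rho$, because $f(x)-f(x')=\rho b+O(\rho^2)$. ∎

*Proof of Theorem 3.* Universality implies $w\ge\max\{n,m\}$, which settles the case $m=2n$. Otherwise, let $k=\lfloor(2n-m-1)/2\rfloor$ and apply Lemma 13. The dimension of $Z$ is $d=m+k=n+\lceil m/2\rceil-1$. Assume for contradiction that $w+r\le d$.

An odd continuous map $\xi:Z\to\mathbb R^d$ is a section of a vector bundle of rank $d$ over the $d$-manifold $Z/\pm$. If $\xi$ has no zeros on $\partial Z$, let $\chi(\xi)$ be the number of zeros, modulo $2$, of a nearby transverse section. This number is unchanged by invertible linear maps of $\mathbb R^d$, and by odd homotopies with no zeros on $\partial Z$.

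If $\xi$ has fewer than $d$ coordinates and no zeros on $\partial Z$, define $\chi(\xi)$ by appending arbitrary odd coordinates. A linear homotopy shows that their choice does not matter. For example, appending $k$ coordinates of $u$ to the map $(u,b)\mapsto b$ leaves one antipodal pair of transverse zeros. So $\chi(b)=1$.

Take a network whose error on $f$ is less than $\rho/4$. After a small perturbation, $T_{\rm in}$ is one-to-one and the linear part $P$ of $T_{\rm out}$ is onto. Let $g_\ell$ be the state after $\ell$ blocks, and put $\xi_\ell=g_\ell(x)-g_\ell(x')$.

We have $|P\xi_L-\rho b|<\rho$, so $P\xi_L$ has no zeros on $\partial Z$ and $\chi(P\xi_L)=1$. In suitable linear coordinates, $\xi_L$ is obtained from $P\xi_L$ by appending coordinates. Hence $\chi(\xi_L)=1$. No $\xi_\ell$ vanishes on $\partial Z$, since a zero would persist to the output. The map $\xi_0$ has no zeros at all, so $\chi(\xi_0)=0$.

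The difference $\xi_\ell-\xi_{\ell-1}$ takes values in a subspace of dimension at most $r$. So in suitable linear coordinates, $\xi_{\ell-1}=(\alpha,\beta)$ and $\xi_\ell=(\alpha,\beta')$, where $\beta$ and $\beta'$ have at most $r$ coordinates. The map $(\alpha,\beta,\beta')$ has at most $w+r\le d$ coordinates and extends both maps. Therefore
$$\chi(\xi_{\ell-1})=\chi(\alpha,\beta,\beta')=\chi(\xi_\ell)$$
for every $\ell$, which is a contradiction. ∎

## 9. Examples

Consider ReLU networks in the plane with eight hidden neurons per block. Eight lines cut the plane into at most $37$ regions, so each block has multiplicity at most $37$. Let $f(z)=z^{41}$ on $[-1,1]^2\subset\mathbb C$. The discs of radius $1/4$ centered on the circle of radius $1/2$ lift through $f$ as Lemma 12 requires. Every such network therefore has error at least $1/16$, whatever its depth and weights.

Next consider a Transformer that acts on $k$ tokens of dimension $d$, with $dk\ge2$, and does not enlarge the tokens. If the number and size of its heads and its feed-forward width are fixed, then its blocks are maps of $\mathbb R^{dk}$ with bounded multiplicity. With positional encodings, these networks approximate every continuous map on a compact domain in $L^p$ [26]. Theorem 2 shows that this result cannot be extended to the uniform norm, for any fixed block size.

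Finally, let $n=m=768$. The minimum stream width for ReLU was known to lie between $768$ and $1536$. Corollary 4 places it between $769$ and $1026$. The explicit block of Lemma 9 gives universality with $w=1154$ and $r=1534$. With one neuron per block, Theorem 3 requires $w\ge1151$.

## 10. Conclusion

We have shown that residual networks with fixed-size blocks cannot uniformly approximate all maps from $\mathbb R^n$ to itself, for $n\ge2$, unless the state is enlarged. Enlarging it by about a third is enough. The minimum stream width is exactly $m$ for $m\ge4(n+1)/3$, and for $3(n+1)/2\le m\le2n$ the hidden width needed to attain it has order $2n-m+1$.

We have not determined $w_\sigma(n,m)$ for smaller $m$. In particular, it remains open whether $w_\sigma(n,n)-n$ is bounded. Our construction stops at the point where the cone over the multiple points reaches half the dimension of the stream and can link with itself. Going further would require either a way to undo this linking with blocks of fixed size, or a new obstruction.

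## References

[1] Y. Aizawa, M. Kimura and K. Matsui. Universal approximation properties for an ODENet and a ResNet: mathematical analysis and numerical experiments. *Discrete Contin. Dyn. Syst. B*, 2024.

[2] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[3] Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

[4] B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

[5] F. H. Clarke. On the inverse function theorem. *Pacific J. Math.* 64, 1976. (Definition 1 and Lemma 7 are a quantitative special case of this theorem.)

[6] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[7] Y. Eliashberg and N. Mishachev. *Introduction to the h-Principle*. AMS, 2002.

[8] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

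[9] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[10] M. W. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.* 93, 1959.

[11] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[12] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[13] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

[14] J. Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393, 2018.

[15] N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.

[16] Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25, 2023.

[17] H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.

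[18] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.

[19] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[20] R. Rimányi and A. Szűcs. Pontrjagin–Thom-type construction for maps with singularities. *Topology* 37, 1998.

[21] J. F. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.* 23, 1922.

[22] J. Stallings. The piecewise-linear structure of Euclidean space. *Proc. Cambridge Philos. Soc.* 58, 1962.

[23] N. Steenrod. *The Topology of Fibre Bundles*. Princeton University Press, 1951. (Background for the mod 2 count in Section 8.)

[24] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[25] A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5, 1999.

[26] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

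[27] Q. Zhou, X. Zhou and X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.
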